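# The price of exploration in an unknown social network

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Theoretical analysis of the tradeoff between queries and influence
- 1.1 Preliminaries
- 1.2 Summary
- 1.3 Communities of equal size
- 1.4 Concentration lemmas
- 1.5 General case: arbitrary sizes

## 1 Theoretical analysis of the tradeoff between queries and influence

The ARISEN algorithm of Wilder, Immorlica, Rice and Tambe [12] chooses seeds in an unknown stochastic block model. Its guarantee is a constant when the communities are disconnected, but drops by a logarithmic factor once a few edges run between them. We ask whether this loss is real, and how many queries it takes to remove it. For $K$ seeds and communities of size $\mu$, we show that $(K\mu)^{1-\alpha}n^\alpha$ queries buy an $\alpha$ fraction of the optimum, and asymptotically no more.

### 1.1 Preliminaries

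The graph $G$ has $n$ nodes, split into communities with $|C_1|\ge\dots\ge|C_L|$. Edges are independent, with probability $p_w$ inside a community and $p_b$ between communities. An edge of the second kind is a *bridge*. Following Kempe et al. [10], a cascade makes each edge *live* independently with probability $q$, and influences the nodes joined to a seed by a live path. There are $K\le L$ seeds, and $\mu=\frac1K\sum_{i\le K}|C_i|$.

Querying a node reveals its neighbors in $G$. Let $VAL(Q)$ be the largest expected influence of an adaptive algorithm that makes at most $Q$ queries in expectation. The benchmark of [12] is $OPT=VAL(n)$, the expected influence of the best seed set for the realized graph.

Our impossibility results allow the algorithm to know the partition and to query or seed any node. Our algorithms know only $n,K,\mu,q,p_w$. They query only uniformly random nodes and neighbors of queried nodes.

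**Assumption 1.** The constants $q\in(0,1)$ and $\lambda>0$ satisfy $q\lambda<1$, and $p_b=1-e^{-\lambda'/(\mu n)}$ for some $0\le\lambda'\le\lambda$.

Thus $p_b\le\lambda/(\mu n)$, and a community of size $\mu$ expects less than one live bridge. This is the subcriticality condition of [12], imposed only at size $\mu$.

**Assumption 2.** Either $\mu=1$, or $p_w|C_L|\ge\log\log n$.

The case $\mu=1$ is the sparse Erdős–Rényi graph. We omit the condition $p_w=O(\log n/n)$ of [12], which together with their other conditions would leave only boundedly many communities.

**Lemma 1.** *Two given nodes of a community are joined by a live path inside it with probability at least $1-\eta$, where $\eta=0$ if $\mu=1$ and $\eta=O(e^{-qp_w|C_L|/2})$ otherwise.*

Let $Z_k$ be the size of generation $k$ in a Galton–Watson tree with $\mathrm{Poi}(\lambda)$ offspring. Put $W=\sum_{k\ge1}q^kZ_k$, and let $W_r$ be the sum of the first $r$ terms. Conditioning on $Z_1$ shows that $\varphi(t)=\log\mathbb E e^{tW}$ satisfies

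$$\varphi(t)=\lambda\left(e^{qt+\varphi(qt)}-1\right).\tag{1}$$

Our results are expressed through the function

$$\Psi(\ell)=\ell/\varphi^{-1}(\ell).$$

Write $\log^*\ell$ for the number of logarithms needed to bring $\ell$ to at most 1.

**Lemma 2.** *The function $\varphi$ is finite on $[0,\infty)$. As $\ell\to\infty$, we have $\Psi(\ell)=\Theta(\ell\,q^{\log^*\ell})$, and $\Psi(\alpha\ell)/\Psi(\ell)\to\alpha$ for each fixed $\alpha>0$.*

Both lemmas are proved in Section 1.4. We also use two correlation inequalities for finitely many independent bits. Two decreasing events are nonnegatively correlated (Harris [8]). Two increasing events have disjoint witnesses with probability at most the product of their probabilities (van den Berg and Kesten [3]).

### 1.2 Summary

**The results and earlier work**

Suppose that $n/(K\mu)\to\infty$. We prove the following.

- For equal sizes, $VAL(Q)\sim K\mu\,\Psi(\log\frac{Q}{K\mu})$ whenever $K\mu\ll Q\le n$ (Theorem 1). The best approximation ratio with $(K\mu)^{1-\alpha}n^\alpha$ queries therefore tends to $\alpha$.
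- For arbitrary sizes and budgets between $n/\mu$ and $O(K\mu)$, the best ratio that can be guaranteed is $\Theta(1/\Psi(\log\frac n{K\mu}))$ (Theorems 1 and 2). The logarithmic loss is thus real, up to a factor of order $q^{\log^*(n/K\mu)}$.
- For arbitrary sizes, $n/\mu+(K\mu)^{1-\alpha}n^\alpha$ queries give ratio $\Omega(\alpha)$ (Theorem 2).

The last two algorithmic guarantees assume logarithmic degrees inside communities. We obtain sharp constants only for equal sizes.

Wilder et al. [12] prove that $OPT=O(K\mu\log\frac n\mu)$ by letting the benchmark see the live edges. Akbarpour et al. [1] use the same relaxation to compare optimal and random seeding. Our results show that it overstates the value of knowing the network by an unbounded factor. For example, the largest live component of a sparse Erdős–Rényi graph with subcritical cascades has order $\log n$, while the best single seed has expected influence $\Theta(q^{\log^*n}\log n)$.

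Eckles et al. [4] give query algorithms for general graphs with additive error $\epsilon n$, which exceeds $OPT$ here. They also prove worst-case lower bounds by hiding edges between cliques. Balkanski et al. [2] obtain constant ratios in block models, against a benchmark that averages over the graph. Ferber et al. [5] study adaptive search for subgraphs of random graphs.

The closest antecedent of the $\log^*$ term is due to Garapaty et al. [7] and Frieze and Raut [6]. For fixed $r$, the largest radius-$r$ ball of a sparse random graph has about $\log n/\log_{(r+1)}n$ nodes, where $\log_{(r+1)}$ is the iterated logarithm. The extremal layer sizes grow like a tower of exponentials.

**The algorithm and its motivation**

The optimum gains by seeding communities whose surroundings are unusually rich in bridges. Finding one bridge costs about $\mu$ queries, so $Q$ queries can inspect about $Q/(K\mu)$ neighborhoods per seed. Algorithm 1 inspects independent neighborhoods and keeps the best. It scores them by truncated cascade simulations, a device also used in [4].

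**Algorithm 1**

**Require:** $Q,K,\mu,q$. Set $w=\exp\sqrt{\log\frac Q{K\mu}}$, $U=\lceil\mu w\rceil$, $R=\lceil w^3\rceil$ and $T=\lfloor Q/(KRU)\rfloor$.

Repeat the following $K$ times, independently.

- **Step 1:** Draw $T$ independent uniformly random candidate nodes.
- **Step 2:** Simulate $R$ cascades from each candidate, stopping each one once it has reached $U$ nodes. Score the candidate by the average number reached.
- **Step 3:** Seed a candidate with the highest score.

Each simulation makes at most $U$ queries, so the total is at most $Q$.

**Proof overview: equal sizes**

The influence of a community, in units of $\mu$, behaves like $1+W$, and $\Psi(\log N)$ is the level that $W$ exceeds with probability about $1/N$. Two obstacles remain.

First, an adaptive algorithm can follow promising bridges. We charge each exceptional neighborhood to the first of its bridges that is discovered. At that moment the rest of it is unseen, so adaptivity has not yet helped.

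Second, long paths and cycles break the comparison with a tree. We control them by generating the live edges in two stages, the first of which is already subcritical.

**Proof overview: arbitrary sizes**

We avoid computing the tail of the influence. A depth-first argument shows that raising a tail probability to the power $k$ multiplies the corresponding level by $O(k)$. The best of $N^\alpha$ candidates is therefore within a factor $O(1/\alpha)$ of the best of $N$. When bridges contribute little, we use the inverse-size weighting of ARISEN instead.

### 1.3 Communities of equal size

**Theorem 1.** *Suppose that every community has size $\mu$ and that $\lambda'=\lambda$.*

*(a) For every $Q$, $VAL(Q)\le\frac{K\mu}{1-q\lambda}+O(Q)$.*

*(b) If $Q\le n$ and $Q/(K\mu)\to\infty$, then*

$$VAL(Q)=(1+o(1))\,K\mu\,\Psi\!\left(\log\frac Q{K\mu}\right),$$

*and Algorithm 1 attains this value.*

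Since $OPT=VAL(n)$, Lemma 2 gives the tradeoff.

**Corollary 1.** *If in addition $n/(K\mu)\to\infty$, then for every fixed $\alpha\in(0,1]$,*

$$\frac{VAL\left((K\mu)^{1-\alpha}n^\alpha\right)}{OPT}\to\alpha .$$

*Proof of Theorem 1.* Throughout, $N\le n/(K\mu)$ is a parameter tending to infinity and $\ell=\log N$. All lemmas below except Lemma 6 hold for arbitrary sizes and will be reused in Section 1.5.

**Neighborhoods of communities**

Call $C$ *ordinary* if $|C|\le\mu$, and put $s(C)=|C|/\mu$. Otherwise call it *oversized*, and put $s(C)=0$. The oversized communities are among the $K$ largest, so they contain at most $K\mu$ nodes. Also $\sum_Cs(C)\le n/\mu$.

Let $H$ be the multigraph whose vertices are the ordinary communities and whose edges are the bridges between them. Fix $q_1$ with $q<q_1<\min(1,1/\lambda)$, and put $\theta=q/q_1$. We generate the live edges of $H$ by keeping each edge with probability $q_1$, which gives $H_1$, and then keeping each edge of $H_1$ with probability $\theta$.

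For a radius $r$, let $B_r(C)$ be the set of edges of $H$ with an endpoint at distance less than $r$ from $C$. Define:

- $M(C)=|B_r(C)|$;
- $\sigma(C)$, the number of edges of this ball outside a spanning tree;
- $X(C)=\sum_{D:\,1\le \mathrm{dist}(C,D)\le r}q^{\mathrm{dist}(C,D)}s(D)$;
- $Y(C)$, the number of edges in the component of $C$ in $H_1$.

Let $\xi$ be the value of $s$ on the community of a uniformly random node. Consider a branching process in which an individual of size $s'$ has $\mathrm{Poi}(\lambda's')$ children, whose sizes are independent copies of $\xi$. An individual in generation $j$ has *weight* $q^j$ times its size. Let $X_s$ be the total weight of generations $1,\dots,r$ when the root has size $s\in[0,1]$.

The variable $X_s$ is stochastically dominated by $W$. In the setting of Theorem 1, $\xi=1$ and $X_1=W_r$. We compare different root sizes using, for $k\ge1$,

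$$s^k\Pr[\mathrm{Poi}(\lambda')=k]\le\Pr[\mathrm{Poi}(\lambda's)=k]\le e^\lambda s\Pr[\mathrm{Poi}(\lambda')=k].\tag2$$

The next two lemmas are proved in Section 1.4.

**Lemma 3.** *Fix $\epsilon\in(0,1)$ and let $\delta=\epsilon/5$. For large $N$ and every $r\ge\sqrt{\log\ell}$,*

$$\mathbb E\left[W^2\mathbf 1\{W>(1+\epsilon)\Psi(\ell)\}\right]\le N^{-1-\delta},\qquad\Pr\left[W_r\ge(1-\epsilon)\Psi(\ell)\right]\ge N^{-1+\delta}.$$

**Lemma 4.** *Let $C$ be ordinary, $s=s(C)$ and $r\ge1$.*

*(a) There is a coupling with $X(C)\le X_s$ and $\Pr[X(C)\ne X_s]=O(q^{-2r}\mu/n)$.*

*(b) There is a coupling with $X(C)\le W$ and $M(C)\le q^{-r}W$.*

*(c) For $j=1,2$, $\mathbb E[M(C)\mathbf 1\{\sigma(C)\ge j\}]=O(s\,q^{-(2j+1)r}(\mu/n)^j)$.*

*(d) Keep each edge of $H$ with probability $q'\in\{q,q_1\}$. The number of edges in the component of $C$ is stochastically dominated by the number of descendants of the root of a $\mathrm{Poi}(q'\lambda)$ tree. Moreover, $\mathbb E[Y(C)^2\mathbf 1\{Y(C)>A\ell\}]=O(sN^{-2})$ for a constant $A$.*

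**Bounding every algorithm**

**Lemma 5.** *Choose at most $K$ seeds using $G$ but not the cascade's coins. Let $S$ be the set of ordinary communities that contain a seed. The expected influence is at most*

$$O(K\mu)+\mu\,\mathbb E\sum_{C\in S}\left(\min\{2^{\sigma(C)}X(C),\,M(C)\}+\theta^rY(C)\right).$$

*Proof.* Count a whole community as influenced as soon as one of its nodes is. The oversized communities and those in $S$ contribute at most $2K\mu$. Every other influenced community is of at least one of four kinds.

*It is reached from an oversized community by a live path through ordinary ones.* For any $C$ we have $\sum_{D\text{ ordinary}}qp_b|C||D|^2\le q\lambda|C|$. By induction, the ends of such paths of length $k$ have expected total size at most $(q\lambda)^kK\mu$. The sum over $k$ is $O(K\mu)$.

*Its component in $H_1$ contains a cycle.* Then it starts a path in $H_1$, of some length $k\ge1$, whose last vertex has a further edge to an earlier vertex. For a given community this has probability at most $\sum_k(q_1\lambda)^k\,k\lambda\mu/n=O(\mu/n)$. These communities contribute $O(\mu)$ in total.

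*It is joined to some $C\in S$ by a live path in $H$ of length at most $r$.* Such paths lie in $B_r(C)$. There are at most $2^{\sigma(C)}$ of them with given ends, because their edge sets lie in one coset of the cycle space. Given $G$, the expected contribution of $C$ is thus at most $\mu2^{\sigma(C)}X(C)$. It is also at most $\mu M(C)$.

*It is joined to some $C\in S$ by a live path longer than $r$, in a tree component of $H_1$.* Given $H_1$ and $S$, there are at most $Y(C)$ possible paths, each live with probability at most $\theta^r$. □

The next lemma limits what adaptivity can achieve. Let $\Gamma$ be $H$, $H_1$, or the set of live bridges. Define the ball $B(C,\Gamma)$ as above but in $\Gamma$, with a fixed radius $r\le\infty$. Let $g(C,\Gamma)\ge0$ depend only on the isomorphism type of this rooted ball, and be nondecreasing in $\Gamma$.

**Lemma 6.** *Suppose that all communities have size $\mu$. If an algorithm makes at most $Q$ queries in expectation and outputs a set $S$ of at most $K$ communities, then*

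$$\mathbb E\sum_{C\in S}g(C,\Gamma)\le K\,\mathbb E\,g(C_1,\Gamma)+\frac{2Q}\mu\,\mathbb E\left[|B(C_1,\Gamma)|\,g(C_1,\Gamma)\right].$$

*Proof.* There are $P=n(n-\mu)/2$ pairs of nodes in different communities. Each lies in $\Gamma$ independently with the same probability $p$. Condition on the edges inside communities and on the algorithm's coins. Answer each query by exposing, one at a time, the at most $n-\mu$ unexposed pairs at the queried node. Exposing a pair reveals whether it is a bridge and whether it lies in $\Gamma$.

Let $e_t$ be the $t$-th exposed pair, and let $\Gamma_t$ consist of the edges of $\Gamma$ still unexposed after step $t$. Given the history, $\Gamma_t$ is stochastically dominated by a fresh copy of $\Gamma$.

Suppose that $C\in S$ and that no edge of its ball is ever exposed. Then $g(C,\Gamma)=g(C,\Gamma_t)$ at the final step $t$. The final history determines $S$, so these communities contribute at most $K\,\mathbb Eg(C_1,\Gamma)$.

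For the others, define

$$h(e,\Gamma)=\sum_Cg(C,\Gamma)\mathbf 1\{e\in B(C,\Gamma)\},$$

which is nondecreasing in $\Gamma$. By symmetry, $\bar h=\mathbb Eh(e,\Gamma\cup\{e\})$ does not depend on $e$. Summing over $e$ gives

$$Pp\bar h=\mathbb E\sum_{e\in\Gamma}h(e,\Gamma)=\frac n\mu\,\mathbb E\left[|B(C_1,\Gamma)|\,g(C_1,\Gamma)\right].\tag3$$

If $e_t$ is the first exposed edge of $B(C,\Gamma)$, then $B(C,\Gamma)\subseteq\Gamma_t\cup\{e_t\}\subseteq\Gamma$. Hence $C$ has the same ball in $\Gamma_t\cup\{e_t\}$ as in $\Gamma$. The remaining communities therefore contribute at most

$$\sum_t\mathbf 1\{e_t\in\Gamma\}\,h(e_t,\Gamma_t\cup\{e_t\}).$$

Given the history before step $t$, the two factors are independent and their product has mean at most $p\bar h$. The expected number of steps is at most $Q(n-\mu)$. Equation (3) now gives the second term. □

For part (a) of the theorem, let $\Gamma$ be the live bridges, let $r=\infty$, and let $g$ count the communities in the component of $C$. Lemma 4(d) gives $\mathbb Eg\le1/(1-q\lambda)$ and $\mathbb E[|B|g]=O(1)$. Apply Lemma 6 and multiply by $\mu$.

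For the upper bound in (b), take $N=Q/(K\mu)$, $r=\lceil\sqrt{\log\ell}\rceil$ and $x=(1+\epsilon)\Psi(\ell)$. Lemma 2 gives

$$q^{-3r}=o(\Psi(\ell)),\qquad\theta^r\ell=o(\Psi(\ell)).\tag4$$

The minimum in Lemma 5 is at most $X+M\mathbf 1\{\sigma\ge1\}$. By Lemma 4(c), the second term has expected sum $O(q^{-3r})$ over all communities.

Apply Lemma 6 to $g=X\mathbf 1\{X>x\}$ in $H$. Lemmas 4(b) and 3 give

$$\mathbb E\sum_{C\in S}X(C)\le Kx+3KNq^{-r}\,\mathbb E[W^2\mathbf 1\{W>x\}]=Kx+o(K).$$

Next apply it to $g=Y\mathbf 1\{Y>A\ell\}$ in $H_1$, with infinite radius. Lemma 4(d) gives $\mathbb E\sum_{C\in S}Y(C)\le KA\ell+o(K)$. By Lemma 5 and (4), $VAL(Q)\le(1+\epsilon+o(1))K\mu\Psi(\ell)$.

**Analysis of Algorithm 1**

Write $X_\xi$ for the total weight when the root's size is itself a copy of $\xi$.

**Lemma 7.** *Fix $0<b<\alpha\le1$. Suppose that $r=O(\log\ell)$, $1\le x\le\ell$ and $\Pr[X_\xi\ge x]\ge N^{-b}$. Then Algorithm 1 with $Q=K\mu N^\alpha$ has expected influence at least $(1-o(1))K\mu x$.*

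*Proof.* Note that $q^{-r}=\ell^{O(1)}$ and $T=N^{\alpha-o(1)}$.

*Step 1.* Call an ordinary $C$ *good* if $X(C)\ge x$, and let $J=\sum_{C\text{ good}}s(C)$. The fraction of nodes in good communities is $\mu J/n$. By Lemma 4(a) and $\mu/n\le1/N$,

$$\mathbb EJ\ge\frac n{2\mu}N^{-b}\ge\tfrac12N^{1-b}.$$

Being good is an increasing event witnessed by $B_r(C)$. Communities more than $2r$ apart have disjoint balls. The van den Berg–Kesten inequality and Lemma 4(b), at radius $2r$, therefore give

$$\begin{aligned}\operatorname{Var}J&\le\sum_Cs(C)\,\mathbb E\left[\mathbf 1\{C\text{ good}\}(1+|B_{2r}(C)|)\right]\\&\le(1+q^{-2r}\ell)\,\mathbb EJ+\frac n\mu q^{-2r}\,\mathbb E[W\mathbf 1\{W>\ell\}].\end{aligned}$$

Since $\mathbb Ee^{3W}<\infty$, the last expectation is $O(N^{-2})$. Thus $\operatorname{Var}J\le\ell^{O(1)}\mathbb EJ=o((\mathbb EJ)^2)$. With probability $1-o(1)$, good communities hold at least an $N^{-b}/4$ fraction of the nodes, and one of the $T$ candidates of a given round lies in one of them.

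*Step 2.* Let $f_U(v)$ be the expectation, given $G$, of the size of the live component of $v$ truncated at $U$. Condition on the bridges and the candidates, and let $v$ be the first candidate in a good community $C$.

Grow a breadth-first tree from $C$ in $H$ until its contribution to $X(C)$ first reaches $x$. This contribution is at most $x+1$, so the tree's communities hold at most $\mu(1+q^{-r}(x+1))\le U$ nodes.

The edges inside communities are still unconditioned. By Lemma 1, a node in a community at depth $j$ of this tree is reached from $v$ with probability at least $q^j(1-\eta)^{r+1}$. Assumption 2 and $r=O(\log\log n)$ give $\eta r\to0$. The largest value of $f_U$ among the candidates thus has expectation at least $(1-o(1))\mu x$.

Each score averages $R$ independent variables in $[0,U]$ with mean $f_U$. By Hoeffding's maximal inequality, the largest error among the $T$ scores has expectation at most $U\sqrt{\log(2T)/(2R)}=o(\mu)$. So the chosen seed $u$ satisfies $\mathbb Ef_U(u)\ge(1-o(1))\mu x$.

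*Step 3.* Given $G$, the seeds are independent with a common law $\pi$, and $\pi(v)\le T/n$ for every $v$. A live component $F$ contains a seed with probability at least $1-e^{-K\pi(F)}\ge K\pi(F)/(1+K\pi(F))$. Its expected contribution is at least

$$K\pi(F)\frac{|F|}{1+KT|F|/n}\ge K\pi(F)\frac{\min(|F|,U)}{1+KTU/n}.$$

Here $KTU/n\le1/R=o(1)$. Summing over $F$ gives expected influence at least $(1-o(1))K\,\mathbb Ef_U(u)$. □

By Lemma 3, we may apply Lemma 7 with $N=Q/(K\mu)$, $\alpha=1$, $b=1-\delta$, $r=\lceil\sqrt{\log\ell}\rceil$ and $x=(1-\epsilon)\Psi(\ell)$. Since $\epsilon$ was arbitrary, Theorem 1 follows. □

### 1.4 Concentration lemmas

*Proof of Lemma 1.* The case $\mu=1$ is trivial. Otherwise let the community have size $m$, and put $d=qp_wm$, which tends to infinity. The live component of a given node within the community has exactly $k\le m/2$ nodes with probability at most

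$$\binom{m-1}{k-1}k^{k-2}(d/m)^{k-1}e^{-dk/2}\le d^{-1}\left(ed\,e^{-d/2}\right)^k.$$

The sum over $k$ is $O(e^{-d/2})$. Two components with more than $m/2$ nodes must coincide. □

*Proof of Lemma 2.* Choose $\kappa$ with $q\lambda(1+\kappa)<\kappa$. Then $\lambda(e^{q(1+\kappa)t}-1)\le\kappa t$ on some interval $[0,t_0]$. Induction on $r$, by the recursion behind (1), gives $\log\mathbb Ee^{tW_r}\le\kappa t$ there. Monotone convergence shows that $\varphi$ is finite on $[0,t_0]$, and (1) extends this to all $t\geq 0$.

The function $u(t)=qt+\varphi(qt)$ is convex, vanishes at 0 and tends to infinity. Hence $u(ct)\ge cu(t)$ for fixed $c>1$, and (1) gives $\varphi(ct)/\varphi(t)\to\infty$. It follows that

$$\varphi^{-1}(\alpha\ell)/\varphi^{-1}(\ell)\to1\quad\text{for each fixed }\alpha>0.\tag5$$

This proves that $\Psi(\alpha\ell)/\Psi(\ell)\to\alpha$.

Put $y_j=\varphi(q^{-j})$, so that $y_{j+1}=\lambda(e^{q^{-j}+y_j}-1)$. Since $\varphi(t)/t\to\infty$, for all large $j$ we have $y_{j+1}\ge e^{y_j}$ and $3y_{j+1}\le e^{3y_j}$. Thus $\log^*y_j=j+O(1)$. If $y_j\le\ell<y_{j+1}$, then $q^{-j}\le\varphi^{-1}(\ell)<q^{-j-1}$, which gives the order of $\Psi$. □

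*Proof of Lemma 3.* Let $x=(1+\epsilon)\Psi(\ell)$ and $t=\varphi^{-1}(\delta\ell)$. Since $W^2\le e^W$ and $t\to\infty$, equation (5) gives

$$\mathbb E[W^2\mathbf 1\{W>x\}]\le e^{\varphi(t)-(t-1)x}=N^{\delta-1-\epsilon+o(1)}\le N^{-1-\delta}.$$

For the lower bound we use exponential tilting. Under the law with density $e^{tW-\varphi(t)}$, the variable $W$ has mean $\varphi'(t)$ and variance $\varphi''(t)$. Put $\rho=\varphi''/(\varphi')^2$, which is continuous on $[0,\infty)$. Differentiating (1) twice gives

$$\rho(t)=\frac{e^{-u(t)}}\lambda\left(1+\frac{\varphi''(qt)}{(1+\varphi'(qt))^2}\right)\le\frac{e^{-qt}}\lambda\left(1+\rho(qt)\right).$$

The prefactor is eventually at most $1/2$, so $\rho$ is bounded. The same inequality then shows that $\rho(t)\to0$.

Choose $t$ with $t\varphi'(t)=(1-3\delta)\ell$, so that $t\to\infty$. Convexity gives $\varphi(t)\le t\varphi'(t)\le\ell$. Hence $t\le\varphi^{-1}(\ell)$ and $\varphi'(t)\ge(1-3\delta)\Psi(\ell)$. By Chebyshev's inequality, $|W-\varphi'(t)|\le\delta\varphi'(t)$ with tilted probability at least $1/2$. Undoing the tilt,

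$$\Pr[W\ge(1-4\delta)\Psi(\ell)]\ge\tfrac12e^{-(1+\delta)t\varphi'(t)}\ge\tfrac12N^{-1+2\delta}.$$

Finally, $W-W_r\le\theta^r\sum_{k\ge1}q_1^kZ_k$. By Lemma 2 with $q_1$ in place of $q$, this sum exceeds $2\ell$ with probability $O(N^{-2})$. Since $\theta^r\ell=o(\Psi(\ell))$, the claim follows. □

*Proof of Lemma 4.* We adapt the coupling of Norros and Reittu [11]. Give each pair of nodes in different communities $\mathrm{Poi}(\lambda'/(\mu n))$ parallel edges, with a bridge present when this number is positive. Retaining the parallel copies preserves distances and can only increase $M$ and $\sigma$. Distinct ordinary communities $D,D'$ are then joined by $\mathrm{Poi}(\lambda's(D)|D'|/n)$ edges.

In the branching process, label the root by $C$ and every other individual by the random community that determines its size. An individual labeled $D$ has $\mathrm{Poi}(\lambda's(D)|D'|/n)$ children labeled $D'$, independently over $D'$.

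Process the individuals in breadth-first order. The root is *genuine*. A child of a genuine individual is genuine if its label is ordinary and belongs to no earlier genuine individual. When a genuine individual labeled $D$ is processed, use its children labeled $D'$ as the edges between $D$ and $D'$, for every ordinary $D'\ne D$ whose pair with $D$ is not yet decided. This generates the component of $C$ with the correct law, and the genuine individuals form a breadth-first tree of it.

Distinct edges of $B_r(C)$ correspond to distinct individuals in generations $1,\dots,r$. Each non-tree edge corresponds to a *repeat*, an individual whose label is ordinary and has appeared before. We always have $X(C)\le X_s$, with equality if these generations contain no repeat.

To count repeats, generate the process in three stages:

1. Draw an unlabeled tree in which the root has $\mathrm{Poi}(\lambda's)$ children and everyone else has $\mathrm{Poi}(\lambda')$.
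2. Label the nonroot individuals independently.
3. Keep each child of a nonroot individual labeled $D$ with probability $s(D)$, and otherwise delete its subtree.

Let $\hat M$ count generations $1,\dots,r$ of the unlabeled tree. That tree embeds in the $\mathrm{Poi}(\lambda)$ tree, so $X_s\le W$ and $M(C)\le\hat M\le q^{-r}W$. This proves (b).

Given the unlabeled tree and all earlier labels, an individual in these generations is a repeat with probability at most $\hat M\mu/n$. So there are at least $j$ repeats with conditional probability at most $(\hat M^2\mu/n)^j$. By (2), $\mathbb E\hat M^k\le e^\lambda s\,q^{-kr}\mathbb EW^k$ for $k\ge1$. This proves (a) and (c).

For (d), note that $q'p_b\le1-e^{-q'\lambda'/(\mu n)}$. Run the same construction with $q'\lambda'$ in place of $\lambda'$ and with infinite radius. This gives the domination. The total progeny of a subcritical Poisson tree has an exponential tail, and (2) supplies the factor $s$. □

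### 1.5 General case: arbitrary sizes

Uniform candidates can miss the largest communities when these hold few of the nodes. We cover that case with a simplified form of the inverse-size weighting introduced in [12].

**Algorithm 2**

- **Step 1:** Query each node independently with probability $1/\mu$. For each queried $v$, set $\hat S_v=\deg(v)/p_w$.
- **Step 2:** Keep each queried $v$ independently with probability $\min(1,\mu/(4\hat S_v))$.
- **Step 3:** Seed the $K$ kept nodes with the largest $\hat S_v$, breaking ties in a fixed order. If fewer are kept, seed them all.

**Theorem 2.** *Let the community sizes be arbitrary, with $N=n/(K\mu)\to\infty$ and $\ell=\log N$.*

*(a) $OPT\le(1+o(1))K\mu\Psi(\ell)$.*

*Suppose also that $qp_w|C_L|\ge40\log n$. Then the following hold for large $n$.*

*(b) Algorithm 2 makes $n/\mu$ queries in expectation and has expected influence at least $K\mu/140$.*

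*(c) Fix $\alpha\in(0,1]$. Use a fair coin to run either Algorithm 2, or Algorithm 1 with $Q=(K\mu)^{1-\alpha}n^\alpha$. The expected influence is at least $\gamma\alpha\,OPT$, where $\gamma>0$ depends only on $q$ and $\lambda$.*

By Theorem 1, equal sizes attain (a) and show that the ratio in (c) is optimal up to $\gamma$. They also show that the ratio $\Omega(1/\Psi(\ell))$ given by (a) and (b) is optimal among algorithms with $O(K\mu)$ queries. Part (a) can replace Lemma 21 in the supplement of [12], which improves the guarantee for ARISEN itself by an unbounded factor.

*Proof.*

**Bounding OPT**

Bound each $X(C)$, for $C\in S$, by $x+X(C)\mathbf 1\{X(C)>x\}$, and extend the sum of the second terms to all ordinary communities. Lemma 4(a), equation (2) and $\sum_Cs(C)\le KN$ give, for every $x>0$,

$$\mathbb E\sum_{C\in S}X(C)\le Kx+e^\lambda KN\,\mathbb E[X_1\mathbf 1\{X_1>x\}].\tag6$$

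In the same way, Lemma 4(d) gives

$$\mathbb E\sum_{C\in S}Y(C)\le KA\ell+o(K).\tag7$$

Take $r=\lceil\sqrt{\log\ell}\rceil$ and $x=(1+\epsilon)\Psi(\ell)$. The last term of (6) is $o(K)$ by Lemma 3. As before, the terms $M\mathbf 1\{\sigma\ge1\}$ have expected sum $O(q^{-3r})$. Lemma 5 and (4) prove (a).

**Analysis of Algorithm 2**

A node of $C$ has expected degree $p_w|C|+O(1)$, and $p_w|C|\ge40\log n$. By the Chernoff bound, with probability $1-o(1)$ we have $|C|/2\le\deg(v)/p_w\le2|C|$ for every $C$ and every $v\in C$. Fix such a graph.

Nodes are kept independently, with probabilities $\min(1/\mu,1/(4\hat S_v))$. These sum to at most $1/2$ in each community. If $|C|\ge\mu/2$, each is at least $1/(8|C|)$, so $C$ contains a kept node with probability at least $1-e^{-1/8}$.

Those of $C_1,\dots,C_K$ with size at least $\mu/2$ hold at least $K\mu/2$ nodes. Compare the seeds with one kept node from each such community that has one. This gives

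$$\mathbb E\sum_{v\text{ seeded}}\hat S_v\ge(1-e^{-1/8})K\mu/4.$$

Condition on $v$ being kept. The events "$v$ is seeded" and "no other node of its community is kept" are both decreasing in the other nodes' indicators. The second has probability at least $1/2$. By Harris's inequality, the seeded communities have expected total size at least

$$\sum_v\frac{\hat S_v}2\cdot\frac12\Pr[v\text{ seeded}]\ge(1-e^{-1/8})\frac{K\mu}{16}>\frac{K\mu}{137}.$$

By Lemma 1, all communities are internally connected by live edges except with probability $O(n^{-18})$. This exception costs $o(1)$ nodes in expectation, which proves (b).

**Updated analysis of Algorithm 1**

Now take $r=\lceil\log\ell/\log(1/\theta)\rceil$, so that $\theta^r\le1/\ell$, and put $a=\alpha/8$. Let $y\ge0$ be the largest number with $\Pr[X_1\ge y]\ge N^{-a}$. Then $\Pr[X_1>y]\le N^{-a}$. Also $y\le\ell$, because $\Pr[W>\ell]=O(N^{-2})$.

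The following stopping argument is a tree version of that of Hoffmann-Jørgensen [9].

**Claim 1.** *Let $z=1+y/(1-q)$. For every integer $k\ge1$, $\Pr[X_1>kz]\le(rN^{-a})^k$.*

*Proof.* Represent the children of an individual of size $s$ by a Poisson process of rate $\lambda'$ on $[0,s]$. Reveal the individuals and their sizes one at a time, depth first, down to generation $r$.

At the start, and just after each revelation, the unrevealed weight splits into at most $r$ parts. Part $j$ comes from the unscanned interval of the generation-$j$ individual on the current path, for $0\le j<r$. Given the past, part $j$ is stochastically dominated by $q^jX_1$. If the parts sum to more than $y/(1-q)$, then some part $j$ exceeds $q^jy$. This has conditional probability at most $rN^{-a}$.

Applied at the start, this proves the case $k=1$. When the revealed weight first exceeds $kz$, it is at most $kz+1$. To exceed $(k+1)z$, the unrevealed weight must then exceed $y/(1-q)$. The claim follows by induction. □

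Put $x=\lceil2/a\rceil z$. By Claim 1,

$$\mathbb E[X_1\mathbf 1\{X_1>x\}]\le\sum_{k\ge\lceil2/a\rceil}(k+1)z\,(rN^{-a})^k\le N^{-2+o(1)}.$$

The minimum in Lemma 5 is at most $2X+M\mathbf 1\{\sigma\ge2\}$. By Lemma 4(c), the second term has expected sum $O(q^{-5r}\mu/n)=o(1)$ over all communities. Equations (6) and (7) now give

$$OPT=O\left(K\mu(1+y)/\alpha\right),\tag8$$

with a constant depending only on $q$ and $\lambda$. If $y\le1$, then (c) follows from (b) and (8).

It remains to treat $y>1$. The level $y$ was defined for a root of size 1, and we must transfer it to a random candidate.

**Claim 2.** *If $y>1$, then $\Pr[X_\xi\ge y]\ge N^{-6a-o(1)}$.*

*Proof.* Embed the process in the $\mathrm{Poi}(\lambda)$ tree as in Lemma 4. If $X_1\ge y>1$, then either $W>\ell^2$, or some individual in generations $1,\dots,r$ has size at least $\ell^{-2}$. Therefore

$$N^{-a}\le O(e^{-\ell^2})+q^{-r}\,\mathbb E[W]\,\Pr[\xi\ge\ell^{-2}],$$

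and so $\Pr[\xi\ge\ell^{-2}]\ge N^{-a-o(1)}$.

Let $k_0=\lceil2a\ell/\log\ell\rceil$. A root of size 1 has more than $k_0$ children with probability at most $\lambda^{k_0}/k_0!=N^{-2a+o(1)}$. Given the number of children of the root, the law of $X_s$ does not depend on $s$. For $s\ge\ell^{-2}$, the left side of (2) thus gives

$$\Pr[X_s\ge y]\ge\ell^{-2k_0}\left(N^{-a}-N^{-2a+o(1)}\right)=N^{-5a-o(1)}.$$

Multiplying the two bounds proves the claim. □

Apply Lemma 7 with $b=7a<\alpha$ and $x=y$. Algorithm 1 then has expected influence at least $(1-o(1))K\mu y\ge(1-o(1))K\mu(1+y)/2$. Together with (8), this proves (c). □
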